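# Energy Minimization Beyond Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) proved that a sine-squared schedule minimizes the kinetic energy of a masked diffusion model (MDM). We determine how much lower this energy can go when the whole probability flow is optimized. For every target on length-$n$ strings over $d$ tokens, the minimum over flows that change one token at a time equals a static count of modes, up to a factor $O(n^2\log^3(nd))$. For a class of targets that includes non-uniform positive Markov chains, this minimum is
$$d^n\exp\Big(-(1+o(1))\sqrt{K\log(nd^2)}\Big),$$
where $K=\mathrm{KL}(\text{uniform}\,\|\,\text{target})$. The best MDM has energy $\pi^2n(d+1)^{n-1}$. We also treat the two intermediate classes. On these Markov chains, autoregressive generation is optimal up to a constant among flows that only unmask. Remasking gains a further superpolynomial factor, whose exponent we find exactly to first order. The upper bounds combine covering codes with a transfer of quantum amplitude amplification to ordinary Markov flows.

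## 1 Introduction

Masked diffusion models [3, 4, 5] generate a string by revealing its tokens in random order. They belong to the larger family of discrete probability flows, which also contains autoregressive models, remasking samplers [6], and flows that substitute one token for another [7].

Shaul et al. [2] proposed a kinetic energy for choosing among such flows, and minimized it when jumps between all pairs of states are allowed. Chen et al. [1] applied this energy to whole sequences, where a jump changes a single token. They found the optimal mask schedule and showed that the conditional rates of an MDM are optimal for its conditional path. These comparisons keep the masked path fixed up to a change of time. How much can be saved by a different path? Does it help to revise tokens? What limit applies to every flow?

We answer these questions for the marginal kinetic energy, which is the primary objective of [1]. The problem is a non-convex control problem on $(d+1)^n$ states. We reduce it, for every target, to a problem with no time variable: find a weight function that dominates the target and has few local modes. We then evaluate this static problem asymptotically.

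Our contributions are:

- We characterize the minimal energy of every target, up to polynomial factors, for unmasking, remasking and substitution flows.
- We prove a non-asymptotic lower bound for every target with full support.
- We find the minimal energy of soft targets, including the constant in the second-order exponent. This separates MDMs, unmasking flows, remasking flows and substitution flows.
- We prove that lowering the probabilities of a distribution and renormalizing by a factor $L$ raises its minimal energy by a factor of at most $13L$, provided moves can be reversed.

## 2 Background

### 2.1 Discrete Probability Flows and Their Moves

**Flows.** Let $\mathcal D$ be a vocabulary of $d\ge2$ tokens, not containing the mask $[\mathrm M]$. The state space is $V=(\mathcal D\cup\{[\mathrm M]\})^n$, and $o$ is the fully masked state. Strings in $\mathcal D^n$ are *clean*. A *target* is a distribution $q$ on clean strings.

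A *flow* consists of an absolutely continuous path of distributions $(p_t)_{t\in[0,1]}$ and rates $Q_t$. Its fluxes $J_t(z,x)=p_t(z)Q_t(z,x)\ge0$, for $x\ne z$, must be integrable and satisfy
$$\dot p_t(x)=\sum_{z\ne x}\big[J_t(z,x)-J_t(x,z)\big]\quad\text{for a.e. }t.\tag{1}$$

**Moves.** A *$G$-flow* has flux only on pairs in the move set $G$. We consider three nested move sets.

- $\mathsf U$: unmask one token. This covers MDMs with any schedule or adaptive order, and autoregressive models.
- $\mathsf R$: unmask or remask one token.
- $\mathsf S_r$: change at most $r$ positions arbitrarily. Thus $\mathsf S_1$ covers all single-token flows.

The sets $\mathsf R$ and $\mathsf S_r$ are undirected graphs on $V$. For these, $N(x)$ is the set of neighbors of $x$, $N[x]=N(x)\cup\{x\}$, and $\Delta$ is the maximum degree. We have $\Delta=nd$ for $\mathsf R$ and $\mathsf S_1$, and $\Delta\le(nd+1)^r$ for $\mathsf S_r$.

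### 2.2 Kinetic Energy and Its Minimum

**Definition 2.1 (Weighted kinetic energy [1, 2]).** Let $\gamma$ be a continuous bijection of $[0,1]$ with a continuous positive derivative on $(0,1)$. The energy of a flow is
$$\mathcal E_k=\int_0^1\frac1{\dot\gamma_t}\sum_{z\ne x}\frac{p_t(z)Q_t(z,x)^2}{p_t(x)}\,dt=\int_0^1\frac1{\dot\gamma_t}\sum_{z\ne x}\frac{J_t(z,x)^2}{p_t(z)p_t(x)}\,dt,$$
with $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition 2.2 (Minimal energy).** For a distribution $q$ on $V$, let $\mathcal E_G^\star(q)$ be the infimum of $\mathcal E_k$ over $G$-flows from $\delta_o$ to $q$.

The invertible time change $(p_t,J_t)\mapsto(p_{\gamma_t},\dot\gamma_tJ_{\gamma_t})$ turns the unweighted energy into the weighted one. Hence $\mathcal E^\star_G$ does not depend on $\gamma$, and we take $\gamma_t=t$.

For a target with full support, Chen et al. [1, Appendix D.1] show that an MDM with schedule $\alpha_t$ has energy
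$$\Big(\sum_{z\in V}m(z)\Big)\int_0^1\frac{\dot\alpha_t^2}{\alpha_t(1-\alpha_t)}\,dt,$$
where $m(z)$ counts the masks in $z$. Their optimal schedule $\alpha_t=\sin^2(\pi t/2)$ gives
$$\mathcal E_{\mathrm{MDM}}=\pi^2n(d+1)^{n-1}.\tag{2}$$

### 2.3 Counting Modes

**Definition 2.3 (Mode count).** For a nonzero weight $w:V\to[0,\infty)$, write $w(A)=\sum_{x\in A}w(x)$ and $|w|=w(V)$. For $G\in\{\mathsf R,\mathsf S_r\}$, define
$$\Psi(w)=\sum_{x:\,w(x)>0}\frac{w(x)}{w(N[x])},\qquad \Psi_G^\star(q)=\inf_{w\ge q}\,|w|\,\Psi(w).$$

The sum $\Psi(w)$ is the expected number of local maxima of $\log w$ after independent Gumbel noise is added at each state. The quantity $\Psi^\star_G$ allows us to cover modes of $q$ by placing extra weight next to them.

## 3 Main Results

### 3.1 Minimal Energy Is a Count of Modes

Our first theorem removes both time and the rate matrix from the problem.

**Theorem 3.1 (Energy–mode equivalence).** There is an absolute constant $C$ such that, for $G\in\{\mathsf R,\mathsf S_r\}$ and every target $q$,
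$$\tfrac23\,\Psi_G^\star(q)\ \le\ \mathcal E_G^\star(q)\ \le\ C\,n^2(\log d)(\log\Delta)^2\,\Psi_G^\star(q).$$
For a point mass, $\Psi^\star_G=1$ and every single-token flow has energy at least $n^2$. The factor $n^2$ is therefore necessary.

The proof is in Appendix C.2. For the lower bound, we take $w$ to be the target plus the time average of the flow. For the upper bound, we generate a distribution proportional to a perturbation of $w$, and must then remove the surplus mass. The next lemma does this exactly.

**Lemma 3.2 (Rejection for flows).** Let $G\in\{\mathsf R,\mathsf S_r\}$. If distributions $q,w$ on $V$ satisfy $q\le Lw$, then
$$\mathcal E_G^\star(q)\le13L\,\mathcal E_G^\star(w).$$

Appendix C.1 shows that $\sqrt{p_t}$ evolves by rotations supported on the edges of $G$. Such rotations can be run backward, and changing the sign of a coordinate costs no energy. Amplitude amplification [16, 17] therefore applies, and squaring the amplitudes returns an ordinary flow.

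Unmasking flows cannot run backward, and they have a different formula. For random states $Z_0,Z_1,\dots$, put
$$s_k=\sum_{z\ne x}\frac{\Pr(Z_{k-1}=z,\,Z_k=x)^2}{\Pr(Z_{k-1}=z)\Pr(Z_k=x)}.\tag{3}$$

**Theorem 3.3 (Unmasking flows).** Let $\Xi(q)$ be the infimum of $\sum_{k=1}^ns_k$ over random sequences with $Z_0=o$ and $Z_n\sim q$ that unmask one token per step. For every target,
$$\Xi(q)\le\mathcal E^\star_{\mathsf U}(q)\le\pi^2n\,\Xi(q).$$

Here $s_k-1$ is the $\chi^2$-information between consecutive states. The proof is in Appendix C.3.

### 3.2 How Far the Energy of MDMs Can Be Lowered

Let $u$ be the uniform distribution on $\mathcal D^n$, and let
$$K=\mathrm{KL}(u\,\|\,q).$$
This number limits the saving available to any flow.

**Theorem 3.4 (Universal lower bound).** For $G\in\{\mathsf R,\mathsf S_r\}$ and every target with full support,
$$\mathcal E^\star_G(q)\ge\frac{2\,d^n}{3(\Delta+1)^2}\exp\Big(-\sqrt{2K\log(\Delta+1)}\Big).$$

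See Appendix C.4 for the proof. In particular, if $K=O(n)$, every single-token flow has energy at least $d^ne^{-O(\sqrt{n\log(nd)}+\log(nd))}$, however small the entropy of $q$ is. Under the following condition, we can determine the exact constant in the exponent.

**Condition 3.5 (Soft targets).** A target is *$\kappa$-soft* if $q(x)\le e^\kappa q(x')$ whenever the clean strings $x,x'$ differ in one token. We require a sequence of $\kappa$-soft targets such that, as $n\to\infty$,
$$\kappa+\log d=n^{o(1)},\qquad K\ge n^{1-o(1)}.$$

Both $d$ and $\kappa$ may grow with $n$, so polynomially large vocabularies are included.

**Theorem 3.6 (Sharp energy hierarchy).**

(i) Every $\kappa$-soft target satisfies
$$e^{-\kappa}d^{n-1}\le\mathcal E^\star_{\mathsf U}(q)\le\frac{\pi^2}{(1-d^{-1/2})^2}\,d^{n-1}.$$
Left-to-right autoregressive generation meets the upper bound.

(ii) Fix $r\ge1$. Under Condition 3.5, for $G\in\{\mathsf R,\mathsf S_r\}$,
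$$\mathcal E^\star_G(q)=d^n\exp\Big(-(1+o(1))\sqrt{2g_GK}\Big),$$
where
$$g_{\mathsf R}=\max\Big\{\log d,\ \tfrac12\log(d\sqrt n)\Big\},\qquad g_{\mathsf S_r}=r\log(d\sqrt n).$$

Combined with (2), this gives the largest possible improvement over the optimal MDM by a single-token flow:
$$\frac{\mathcal E_{\mathrm{MDM}}}{\mathcal E^\star_{\mathsf S_1}(q)}=\Big(1+\frac1d\Big)^n\exp\Big((1+o(1))\sqrt{K\log(nd^2)}\Big).$$

The proof in Appendix C.5 also explains the square root. Depositing a small mass is cheap when a neighboring state temporarily holds a much larger mass. We arrange such reservoirs in $\ell$ layers, each about $e^{g_G}$ times smaller than the previous one. This divides the energy by about $e^{g_G\ell}$ and the delivered mass by about $e^{g_G\ell^2/2}$. Most strings need only about $e^{-K}$ times their uniform share, which permits $\ell\approx\sqrt{2K/g_G}$. The surplus must afterwards be taken back, and this uses reversible moves.

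The maximum in $g_{\mathsf R}$ reflects two constructions. For $d\ge\sqrt n$, masking one more position per layer is optimal to first order in the exponent. For smaller vocabularies we use covering codes.

### 3.3 Approximate Generation

Theorem 3.6 is driven by the tails of $q$. Allowing an error in total variation removes the tails, but the energy stays exponential in the entropy. Let $M_\varepsilon(q)$ be the least size of a set with $q$-mass at least $1-\varepsilon$.

**Proposition 3.7.** Let $\varepsilon\ge0$, $\delta>0$ and $\varepsilon+\delta<1$, and let $G\in\{\mathsf R,\mathsf S_r\}$. Every $G$-flow from $\delta_o$ that ends within total variation $\varepsilon$ of $q$ has energy at least $4\delta M_{\varepsilon+\delta}(q)/\Delta$. An autoregressive flow reaches this accuracy with energy at most $\pi^2n^2M_\varepsilon(q)$.

The proof is in Appendix C.6.

## 4 Examples

**Fixed vocabulary.** Let $q$ be a Markov chain with a fixed positive initial law and a fixed positive transition matrix $P$ whose rows are not all uniform. Then $\kappa=O(1)$ and $K=nD+O(1)$, where
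$$D=\frac1d\sum_{a\in\mathcal D}\mathrm{KL}\big(\mathrm{Unif}(\mathcal D)\,\|\,P(a,\cdot)\big)>0.$$
Equation (2) and Theorem 3.6 give the following values.

| Flows | Minimal kinetic energy |
|---|---|
| MDMs with any schedule [1] | $\pi^2n(d+1)^{n-1}$ |
| Unmasking | $\Theta(d^n)$ |
| Unmasking and remasking | $d^n\exp\big(-(1+o(1))\sqrt{\tfrac12Dn\log n}\big)$ |
| All single-token flows | $d^n\exp\big(-(1+o(1))\sqrt{Dn\log n}\big)$ |
| At most $r$ tokens per jump | $d^n\exp\big(-(1+o(1))\sqrt{rDn\log n}\big)$ |

For a fixed error $\varepsilon\in(0,1)$, Proposition 3.7 and the asymptotic equipartition property turn each of the last four rows into $e^{nH+o(n)}$, where $H$ is the entropy rate.

**Large vocabulary.** Let $d=n^2$, with independent tokens from the Zipf law $\mu(i)\propto1/i$. Then $\kappa=\log d$ and $K=(1+o(1))n\log\log n$. No unmasking flow improves on the optimal MDM by more than a factor $O(n^3)$. Remasking improves on it by
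$$\exp\Big((2+o(1))\sqrt{n\log n\log\log n}\Big),$$
and single-token substitution replaces the constant $2$ by $\sqrt5$.

## 5 Related Work

**Energy and Geometry of Discrete Flows.** Shaul et al. [2] introduced the weight $1/p_t(x)$ and solved the problem on a complete graph by a square-root embedding. Their solution covers one token, or unrestricted jumps, and has energy $\pi^2$ from a mask source. Jo and Hwang [9] relate masked paths to spherical geodesics. The closest work is Chen et al. [1], which provides the sequence-level objective and the benchmark (2). Their sine-squared interpolation is also the elementary step in our constructions. Zhang and Syed [8] and Yang et al. [10] optimize the speed along a prescribed path, and Guo et al. [11] minimize the expected number of token changes. Maas's transport metric [12] divides the squared flux by a mean of two densities, which makes that problem convex. The product $p_t(z)p_t(x)$ does not. We know of no earlier characterization of the minimum in Definition 2.2 on sequence space.

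**Sampling Complexity.** The factorization error of parallel unmasking is characterized in [13, 14], and query separations between diffusion paradigms are proved in [15]. These results count denoiser evaluations, whereas ours concern the energy of exact continuous-time flows.

**Borrowed Techniques.** Lemma 3.2 transfers amplitude amplification [16] and quantum rejection sampling [17] to flows. The conversion from amplitudes to jump rates is Bell's [18]. The lifted problem is a quantum brachistochrone problem [19], which Stepanenko et al. [20] solve numerically on a path graph. For constant weights, $\Psi$ is the Caro–Wei sum [21], and its weighted form appears in learning with feedback graphs [22]. The random weights in Lemma B.4 are truncated versions of those used in priority sampling [23].

## 6 Conclusion

The minimal kinetic energy of a single-token flow is a count of modes, up to polynomial factors. For soft targets, this determines how far the optimal MDM is from the minimum and how much of the gap is recovered by reordering, remasking and substitution.

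**Limitation.** Our flows depend on the full target, and we do not claim that they can be learned or simulated efficiently. The energy also does not determine the number of sampling steps: an MDM samples the Zipf target of Section 4 exactly in one step, although its minimal energy is $d^{(1-o(1))n}$. Polynomial gaps remain in Theorems 3.1 and 3.3, and they matter for targets with small support.

## References

[1] S. Chen, S. Nie, J. Sun, Z. Feng, Z. Li, J.-R. Wen, C. Li. Masked diffusion models as energy minimization. NeurIPS, 2025. arXiv:2509.13866.

[2] N. Shaul et al. Flow matching with general discrete paths: a kinetic-optimal perspective. ICLR, 2025. arXiv:2412.03487.

[3] J. Austin et al. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.

[4] S. Sahoo et al. Simple and effective masked diffusion language models. NeurIPS, 2024.

[5] J. Shi et al. Simplified and generalized masked diffusion for discrete data. NeurIPS, 2024.

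[6] G. Wang, Y. Schiff, S. Sahoo, V. Kuleshov. Remasking discrete diffusion models with inference-time scaling. 2025.

[7] I. Gat et al. Discrete flow matching. NeurIPS, 2024.

[8] L. Zhang, S. Syed. The cosine schedule is Fisher-Rao-optimal for masked discrete diffusion models. arXiv:2508.04884.

[9] J. Jo, S. J. Hwang. Continuous diffusion model for language modeling. 2025.

[10] D. Yang et al. Kinetic-optimal scheduling with moment correction for metric-induced discrete flow matching in zero-shot text-to-speech. arXiv:2605.09386.

[11] X. Guo, J. Zhang, L. Zhou. The activity geometry of discrete generative sampling. arXiv:2611.32380.

[12] J. Maas. Gradient flows of the entropy for finite Markov chains. J. Funct. Anal., 2011.

[13] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647.

[14] H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.

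[15] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

[16] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math., 2002.

[17] M. Ozols, M. Roetteler, J. Roland. Quantum rejection sampling. arXiv:1103.2774.

[18] J. S. Bell. Beables for quantum field theory. In *Speakable and Unspeakable in Quantum Mechanics*, 1987.

[19] A. Carlini, A. Hosoya, T. Koike, Y. Okudaira. Time-optimal quantum evolution. Phys. Rev. Lett., 2006.

[20] A. Stepanenko, K. Chernova, M. Gorlach. Time-optimal transfer of the quantum state in long qubit arrays. arXiv:2501.11933.

[21] N. Alon, J. Spencer. *The Probabilistic Method*. Wiley.

[22] S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS, 2011.

[23] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.

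[24] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

## Appendix A Notation and Standard Facts

Logarithms are natural unless marked otherwise. We use the following facts.

- **Mode counts.** Directly from the definition, $\Psi(w)\ge1$, $\Psi(cw)=\Psi(w)$ for $c>0$, and $\Psi(w+w')\le\Psi(w)+\Psi(w')$.
- **Dominating sets** [21, Theorem 1.2.2]. If every closed neighborhood in a finite graph has at least $B\ge3$ vertices, some set containing at most a fraction $(1+\log B)/B$ of the vertices meets every closed neighborhood.
- **Bounded differences** [24]. If $f$ is a function of $n$ independent variables, and changing one variable changes $f$ by at most $\kappa$, then $\Pr(f\le\mathbb Ef-a)\le\exp(-2a^2/(n\kappa^2))$ for $a>0$.

Except in Lemma B.2, the move set in Appendix B is $\mathsf R$ or $\mathsf S_r$.

## Appendix B Proof of Auxiliary Lemmas

### B.1 Energy Needed to Fill a State

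**Lemma B.1.** For a flow from $\delta_o$ with finite energy, put
$$\bar p=\int_0^1p_t\,dt,\qquad E_x=\int_0^1\sum_{z\in N(x)}\frac{J_t(z,x)^2}{p_t(z)p_t(x)}\,dt.$$
Then $4p_t(x)\le E_x\,\bar p(N(x))$ for all $x\ne o$ and all $t$.

*Proof.* For $\eta>0$, dropping the outflow in (1) gives
$$2\sqrt{p_t(x)+\eta}-2\sqrt\eta\le\int_0^1\sum_{z\in N(x)}\frac{J_s(z,x)}{\sqrt{p_s(x)+\eta}}\,ds\le\sqrt{E_x\,\bar p(N(x))}.$$
The last step is Cauchy–Schwarz in $(s,z)$. Let $\eta\to0$. ∎

### B.2 From Random Sequences to Flows

**Lemma B.2.** Suppose each step of $Z_0,\dots,Z_m$ either stays in place or makes a move in $G$. Let $\mu_k$ be the law of $Z_k$, and define $s_k$ by (3). There is a $G$-flow from $\mu_0$ to $\mu_m$ with energy at most $\pi^2(\sum_k\sqrt{s_k})^2$. Moreover,
$$s_k\le\sum_{z:\,\mu_{k-1}(z)>0}\Pr(Z_k\ne z\mid Z_{k-1}=z).\tag{4}$$

*Proof.* Let $F_k$ be the joint law of $(Z_{k-1},Z_k)$, and let $\alpha_t=\sin^2(\pi t/2)$. The pair
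$$p_t=(1-\alpha_t)\mu_{k-1}+\alpha_t\mu_k,\qquad J_t(z,x)=\dot\alpha_tF_k(z,x)$$
satisfies (1). We have $\dot\alpha_t^2=\pi^2\alpha_t(1-\alpha_t)$ and $p_t(z)p_t(x)\ge\alpha_t(1-\alpha_t)\mu_{k-1}(z)\mu_k(x)$. Its energy is therefore at most $\pi^2s_k$.

Running a flow in time $\tau$ divides its energy by $\tau$. Concatenate the steps with durations proportional to $\sqrt{s_k}$, omitting those with $s_k=0$, in which nothing moves. This gives the energy bound. Inequality (4) follows from $F_k(z,x)\le\mu_k(x)$. ∎

### B.3 Generating a Weight with Few Modes

For a positive weight $v$, let
$$\Phi(v)=\sum_x\frac{v(x)}{\max_{z\in N[x]}v(z)},\qquad h(v)=1+\log_2\frac{\max v}{\min v}.$$

**Lemma B.3.** $\mathcal E_G^\star(v/|v|)\le4\pi^2\big(n^2+h(v)\big)\Phi(v)$.

*Proof.* Let $f(x)$ maximize $v$ on $N[x]$, with $f(x)=x$ whenever $x$ is a maximizer. Put
$$c(z)=\sum_{x:\,f(x)=z}\frac{v(x)}{v(z)},$$
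so that $\sum_zc(z)=\Phi(v)$. Call $z$ a *hub* if $c(z)\ge1/2$. There are at most $2\Phi(v)$ hubs, and every fixed point of $f$ is a hub.

Give each non-hub $x$ the parent $f(x)$, which has strictly larger weight. This defines a spanning forest rooted at the hubs. A child of a non-hub has less than half the weight of its parent, so the depth is at most $h(v)$.

Let $W(z)$ be the weight of the subtree at $z$. By induction from the leaves, every non-hub satisfies
$$W(z)\le v(z)+2c(z)v(z)\le2v(z).$$
Hence $1-v(z)/W(z)\le2c(z)$ for non-hubs. The same inequality holds for hubs because $2c(z)\ge1$.

Draw $X\sim v/|v|$, and let $Y$ be the root of its tree. Starting from $o$, copy $Y$ from left to right in $n$ steps, staying in place at its masked positions. Then walk down the tree to $X$, one edge per step, and remain there.

Each of the first $n$ steps starts from at most $2\Phi(v)$ possible states, so $s_k\le2\Phi(v)$ by (4). In the second phase, a state $z$ can be left at only one step, determined by its depth. Its conditional probability of being left then is $1-v(z)/W(z)$. The values $s_k$ of this phase thus sum to at most $2\Phi(v)$.

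Lemma B.2 and Cauchy–Schwarz bound the energy by
$$\pi^2\Big(n\sqrt{2\Phi(v)}+\sqrt{2h(v)\Phi(v)}\Big)^2\le4\pi^2\big(n^2+h(v)\big)\Phi(v).\qquad∎$$

### B.4 Replacing Sums by Maxima

**Lemma B.4.** Let $w$ be positive and $\Lambda=1+\log\Delta$. There is a weight $v$ with $w\le v\le\Delta w$ and
$$|v|\,\Phi(v)\le27\Lambda^2\,|w|\,\Psi(w).$$

*Proof.* Let $v(z)=w(z)\min\{1/\xi_z,\Delta\}$, where the $\xi_z$ are independent and uniform on $(0,1)$. Then $\mathbb Ev(z)=\Lambda w(z)$.

Fix $x$, and put $\sigma=w(N(x))$ and $Y=\max_{z\in N(x)}v(z)$. Let $s>0$. A neighbor with $w(z)\ge s/\Delta$ satisfies
$$\Pr(v(z)<s)=(1-w(z)/s)_+\le e^{-w(z)/s}.$$
The other neighbors have total weight at most $s$. Thus $\Pr(Y<s)\le e^{1-\sigma/s}$, and
$$\mathbb E[\sigma/Y]\le\int_0^\infty\min\{1,e^{1-a}\}\,da=2.$$

Since $v(x)$ is independent of $Y$,
$$\mathbb E\frac{v(x)}{\max\{v(x),Y\}}\le\min\Big\{1,\frac{2\Lambda w(x)}\sigma\Big\}\le\frac{(1+2\Lambda)w(x)}{w(x)+\sigma}.$$
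The last step bounds the minimum by the average of its two terms with weights $w(x)$ and $\sigma$. Summing gives $\mathbb E\Phi(v)\le3\Lambda\Psi(w)$. By Markov's inequality, $|v|\le3\Lambda|w|$ and $\Phi(v)\le9\Lambda\Psi(w)$ hold together with positive probability. ∎

### B.5 A Lower Bound from Volume Growth

**Lemma B.5.** Let $q$ have full support, and let $\ell\ge1$ be an integer. Suppose that, for $1\le j\le\ell$, every state has at most $\nu_j$ clean strings within $G$-distance $j$. Then
$$\log\Psi_G^\star(q)\ge n\log d-\log(\Delta+1)-\frac1\ell\Big(K+\sum_{j=1}^\ell\log\nu_j\Big).$$

*Proof.* Fix $w\ge q$, and write $\rho(z)=w(z)/w(N[z])$. Draw $x_0\sim u$, and let $x_{j+1}$ maximize $w$ on $N[x_j]$, with ties broken by a fixed rule. All these states have positive weight, and $w(x_j)\le(\Delta+1)\rho(x_j)w(x_{j+1})$. Therefore
$$q(x_0)\le w(x_\ell)\prod_{j=0}^{\ell-1}(\Delta+1)\rho(x_j).\tag{5}$$

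The state $x_j$ is within distance $j$ of $x_0$. Hence $\Pr(x_j=z)\le\nu_jd^{-n}$ for every $z$, where $\nu_0=1$. It follows that
$$\mathbb E\rho(x_j)\le\nu_jd^{-n}\Psi(w),\qquad\mathbb Ew(x_\ell)\le\nu_\ell d^{-n}|w|.$$

Take expected logarithms in (5). The left side has expectation $-n\log d-K$, so Jensen's inequality gives
$$-K\le\ell\log\frac{(\Delta+1)\Psi(w)}{d^n}+\log|w|+\sum_{j=1}^\ell\log\nu_j.$$
Since $|w|\ge1$, we may replace $\log|w|$ by $\ell\log|w|$. Rearrange and take the infimum over $w$. ∎

### B.6 An Upper Bound from Layers of Reservoirs

Let $\ell\ge2$ and $0<\theta\le1/2$. An *$(\ell,\theta)$-ladder* is a sequence of sets $C_0=\mathcal D^n,C_1,\dots,C_\ell\subseteq V$ with two properties:

- $|C_j|\le d^n\theta^{j-1}$ for every $j$;
- $N[x]$ meets $C_{j+1}$ whenever $j<\ell$ and $x\in C_j$.

**Lemma B.6.** Suppose an $(\ell,\theta)$-ladder exists, and let $\mathcal H=\{x:q(x)>d^{-n}\theta^{\ell^2/2}\}$. Then
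$$\Psi^\star_G(q)\le4\big(|\mathcal H|+(\ell+1)d^n\theta^{\ell-1}\big).$$

*Proof.* Set
$$\tau=d^n\theta^{\ell-1},\qquad a_j=\tau^{-1}\theta^{(\ell-j)(\ell-j+1)/2},\qquad w=q\mathbf 1_{\mathcal H}+\sum_{j=0}^\ell a_j\mathbf 1_{C_j}.$$
Since $a_0=d^{-n}\theta^{1+\ell(\ell-1)/2}\ge d^{-n}\theta^{\ell^2/2}$, we have $w\ge q$. Also $|C_j|\le\tau\theta^{j-\ell}$, so
$$|w|\le1+\sum_{i\ge0}\theta^{i(i-1)/2}\le4.$$

Split each numerator in $\Psi(w)$ according to the summands of $w$. The summand $q\mathbf 1_{\mathcal H}$ contributes at most $|\mathcal H|$. Layer $\ell$ contributes at most $|C_\ell|\le\tau$. For $j<\ell$, every $x\in C_j$ has $w(N[x])\ge a_{j+1}$, so layer $j$ contributes at most
$$|C_j|\,a_j/a_{j+1}=|C_j|\,\theta^{\ell-j}\le\tau.\qquad∎$$

## Appendix C Proof of Main Results

### C.1 Proof of Lemma 3.2

**From a flow to rotations.** Take a flow from $\delta_o$ to $w$ with energy $E<\infty$. For almost every $t$, the flux $J_t(z,x)$ vanishes whenever $p_t(z)p_t(x)=0$. Define
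$$A_t(x,z)=\frac{J_t(z,x)-J_t(x,z)}{2\sqrt{p_t(x)p_t(z)}},$$
with value $0$ on the diagonal and wherever the denominator vanishes. This matrix is antisymmetric and supported on $G$. In the Frobenius norm, it satisfies $2\int_0^1\|A_t\|_F^2\,dt\le E$.

Put $y_t=\sqrt{p_t}$. By (1), for $\eta>0$,
$$\frac d{dt}\sqrt{p_t(x)+\eta}=\frac{y_t(x)}{\sqrt{p_t(x)+\eta}}\,(A_ty_t)(x).$$
Row $x$ of $A_t$ is zero when $p_t(x)=0$. Integrating and letting $\eta\to0$, dominated convergence shows that $y$ is absolutely continuous and $\dot y_t=A_ty_t$.

Since $A$ is integrable, this linear equation has unique solutions. Its time-one solution map $U$ is orthogonal and satisfies $U\delta_o=\sqrt w$. The inverse $U^{-1}$ is the time-one map for the matrices $-A_{1-t}$.

**From rotations to a flow.** Now work in $\mathbb R^V\oplus\mathbb R^V$, so that each state carries a vector $y(x)\in\mathbb R^2$. Matrices on $V$ act on both copies. Suppose $\dot y_t=B_ty_t$, where $y_t$ is a unit vector and $B_t$ is antisymmetric, square integrable and supported on $G$. Define
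$$p_t(x)=\|y_t(x)\|^2,\qquad J_t(z,x)=\big[2B_t(x,z)\langle y_t(x),y_t(z)\rangle\big]_+.$$
By antisymmetry, $J_t(z,x)-J_t(x,z)=2B_t(x,z)\langle y_t(x),y_t(z)\rangle$, so (1) holds. Moreover,
$$J_t(z,x)^2+J_t(x,z)^2\le4B_t(x,z)^2\,p_t(x)p_t(z).$$
In particular, no flux leaves an empty state. We obtain a $G$-flow with energy at most $2\int\|B_t\|_F^2\,dt$.

Call a map *local* if it applies an orthogonal $2\times2$ matrix separately at each state. Local maps do not change $p$. They can therefore be inserted between pieces of such an evolution at no cost.

**Amplification.** Let $k$ be the least odd integer with $k\ge\frac\pi2\sqrt L$, and let $\phi=\pi/(2k)$. Since $L\ge1$, we have
$$k\ge3,\qquad\sin^2\phi\le1/L,\qquad k^2\le(\pi/2+2)^2L\le13L.$$
Because $q\le Lw$, there is a local map $T$ with
$$T(\sqrt w,0)=\psi:=\Big(\sin\phi\,\sqrt q,\ \sqrt{w-q\sin^2\phi}\Big).$$
Write $\psi=\cos\phi\,\psi_0+\sin\phi\,\psi_1$, where $\psi_1=(\sqrt q,0)$ and $\psi_0$ is a unit vector in the second copy.

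Let $e=(\delta_o,0)$. The map $D_0=2ee^\top-I$ is local, and so is the map $D_1$ that negates the first copy. Since $TUe=\psi$,
$$\Gamma:=TUD_0U^{-1}T^{-1}D_1=(2\psi\psi^\top-I)D_1.$$
On the plane spanned by $\psi_0$ and $\psi_1$, this is reflection about $\psi_0$ followed by reflection about $\psi$. It is thus rotation by $2\phi$ toward $\psi_1$. As $k\phi=\pi/2$,
$$\Gamma^{(k-1)/2}\,TUe=\psi_1.$$

This product consists of local maps and exactly $k$ factors $U^{\pm1}$. Run each such factor in time $1/k$, at an energy of at most $kE$. The result is a $G$-flow from $\delta_o$ to $q$ with energy at most $k^2E\le13LE$. Taking the infimum over the original flow completes the proof. ∎

### C.2 Proof of Theorem 3.1

**Lower bound.** Take a flow to $q$ with finite energy $E=\sum_xE_x$, and let $w=q+\bar p$. Then $w\ge q$ and $|w|=2$. Lemma B.1 gives $w(x)\le\frac12E_x\,w(N[x])$ for $x\ne o$. Hence $\Psi(w)\le1+E/2$, and $\Psi_G^\star(q)\le2+E$.

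The same lemma gives $4q(x)\le E_x$ for clean $x$, so $E\ge4$. Therefore $\Psi^\star_G(q)\le\frac32E$.

**Upper bound.** Fix $w\ge q$. Let $w_0(x)=|V|^{-(n-m(x))}$, so that $|w_0|\le2$. Every $x\ne o$ has a neighbor with one more mask, whose weight is $|V|$ times larger. Thus $\Psi(w_0)\le2$.

The weight $w'=w+|w|w_0$ satisfies
$$|w'|\le3|w|,\qquad\Psi(w')\le3\Psi(w),\qquad\frac{\max w'}{\min w'}\le3|V|^n.$$
Apply Lemma B.4 to $w'$. The resulting $v$ satisfies $v\ge q$ and $|v|\Phi(v)\le243\Lambda^2|w|\Psi(w)$. Since $\Delta\le|V|=(d+1)^n$, it also satisfies
$$h(v)\le1+\log_2(3\Delta|V|^n)=O(n^2\log d).$$

Lemma 3.2 with $L=|v|$, followed by Lemma B.3, gives
$$\mathcal E_G^\star(q)\le13|v|\,\mathcal E_G^\star(v/|v|)\le52\pi^2\big(n^2+h(v)\big)\,|v|\,\Phi(v).$$
Substitute the two bounds and take the infimum over $w$.

**Point masses.** Choosing $w=q$ shows that $\Psi_G^\star(q)=1$. The expected number of masks must fall by $n$, and a single-token jump changes it by at most one. Since $\sum_{z,x}p_t(z)p_t(x)=1$, Cauchy–Schwarz gives
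$$n\le\int_0^1\sum_{z\ne x}J_t(z,x)\,dt\le\sqrt E.\qquad∎$$

### C.3 Proof of Theorem 3.3

The upper bound follows from Lemma B.2 and $(\sum_k\sqrt{s_k})^2\le n\sum_ks_k$.

For the lower bound, take an unmasking flow to $q$ and put $F(z,x)=\int_0^1J_t(z,x)\,dt$. Let $F(o)=1$, and let $F(x)=\sum_zF(z,x)$ for $x\ne o$. Integrating (1) gives three facts:

- $p_t(x)\le F(x)$ for all $x$ and $t$;
- $F(x)=q(x)$ for clean $x$;
- $\sum_xF(z,x)=F(z)$ for every state $z$ that contains a mask.

The Markov chain started at $o$ with transition probabilities $F(z,x)/F(z)$ therefore traverses each move $(z,x)$ with probability $F(z,x)$. It ends with law $q$ after $n$ steps. Since $\int_0^1J_t(z,x)^2\,dt\ge F(z,x)^2$, the energy is at least
$$\sum_{z\ne x}\frac{F(z,x)^2}{F(z)F(x)}=\sum_{k=1}^ns_k\ge\Xi(q).\qquad∎$$

### C.4 Proof of Theorem 3.4

Put $a=\log(\Delta+1)$. Apply Lemma B.5 with $\nu_j=e^{aj}$ and $\ell=\max\{1,\lceil\sqrt{2K/a}\rceil\}$. Then
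$$\frac1\ell\Big(K+\sum_{j=1}^\ell\log\nu_j\Big)=\frac K\ell+\frac{(\ell+1)a}2\le\sqrt{2Ka}+a.$$
The lower bound in Theorem 3.1 completes the proof. ∎

### C.5 Proof of Theorem 3.6

**Part (i).** For left-to-right generation, $Z_{k-1}$ takes $d^{k-1}$ values, so $s_k\le d^{k-1}$ by (4). Lemma B.2 and a geometric sum give the upper bound.

For the lower bound, define $F$ as in Appendix C.3. Write $z\to x$ when $x$ is clean and $z$ is obtained by masking one of its tokens. Cauchy–Schwarz gives
$$d^{2n}=\Big(\sum_{z\to x}\frac{F(z,x)}{q(x)}\Big)^2\le s_n\sum_{z\to x}\frac{F(z)}{q(x)}.$$
Each such $z$ has $d$ completions, and any two of them differ in one token. By softness,
$$\sum_{z\to x}\frac{F(z)}{q(x)}=\sum_z\sum_{x,x':\,z\to x,\ z\to x'}\frac{F(z,x')}{q(x)}\le e^\kappa d\sum_{z\to x'}\frac{F(z,x')}{q(x')}=e^\kappa d^{n+1}.$$
The energy is therefore at least $s_n\ge e^{-\kappa}d^{n-1}$.

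**Part (ii): scales.** Write $g=g_G$. Softness gives $q(x)\ge e^{-n\kappa}d^{-n}$, so $K\le n\kappa$. Condition 3.5 then yields
$$K=n^{1+o(1)},\qquad\tfrac14\log n\le g\le n^{o(1)},\qquad\log(\Delta+1)=n^{o(1)}.$$
Thus $\sqrt{gK}$ and $\sqrt{K/g}$ are both $n^{1/2+o(1)}$. The two sides of Theorem 3.1 differ by a factor $n^{O(1)}$, so it suffices to estimate $\Psi_G^\star(q)$.

**Part (ii): lower bound.** Let $\ell=\lceil\sqrt{2K/g}\rceil$, which is at most $n$ for large $n$. For every real $i\ge0$,
$$\sum_{a\le i}\binom nad^a\le\Big(\frac{nd}\ell\Big)^i\sum_{a=0}^n\binom na\Big(\frac\ell n\Big)^a\le e^\ell\Big(\frac{nd}\ell\Big)^i.\tag{6}$$

In $\mathsf S_r$, distance at most $j$ implies Hamming distance at most $rj$. By (6), we may take $\nu_j=e^\ell\lambda^j$ with $\lambda=(nd/\ell)^r$.

In $\mathsf R$, suppose $z$ has $k$ masks. A clean string that disagrees with $a$ visible tokens of $z$ is at distance $k+2a$. There are no clean strings within distance $j<k$. For $j\ge k$, their number is at most $d^ke^\ell(nd/\ell)^{(j-k)/2}$. We may therefore take $\nu_j=e^\ell\lambda^j$ with $\lambda=\max\{d,\sqrt{nd/\ell}\}$.

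Since $\ell=n^{1/2+o(1)}$, in both cases $\log\lambda=(1+o(1))g$. Lemma B.5 gives
$$n\log d-\log\Psi^\star_G(q)\le\frac K\ell+\frac{\ell+1}2\log\lambda+\ell+\log(\Delta+1)=(1+o(1))\sqrt{2gK}.$$
Here the term $\ell$ is negligible because $g\to\infty$.

**Part (ii): upper bound.** Fix $\delta\in(0,1)$, and now let $\ell=\lfloor(1-\delta)\sqrt{2K/g}\rfloor$. We first construct an $(\ell,\theta)$-ladder with
$$\log(1/\theta)=(1+o(1))g.\tag{7}$$

When $G=\mathsf R$, set $r=1$. Choose $r\ell$ disjoint blocks of positions, each of length $b=\lfloor n/(r\ell)\rfloor=n^{1/2+o(1)}$. Apply the dominating set bound to the Hamming graph on $\mathcal D^b$. It gives a code of covering radius at most one and density at most
$$\beta=\frac{1+\log B}{B},\qquad B=1+b(d-1).$$
Thus $\log(1/\beta)=(1+o(1))\log(d\sqrt n)$.

Let $A_i$ be the set of clean strings whose first $i$ blocks are codewords. Then $|A_i|\le d^n\beta^i$. For $i<r\ell$, every member of $A_i$ is within Hamming distance one of $A_{i+1}$. We use three ladders.

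1. For $\mathsf S_r$, take $C_j=A_{rj}$ and $\theta=\beta^r$.
2. For $\mathsf R$ with $d\ge\sqrt n$, take $C_j=\{[\mathrm M]\}^j\times\mathcal D^{n-j}$ and $\theta=1/d$.
3. For $\mathsf R$ with $d<\sqrt n$, take $C_{2i}=A_i$. For each $x\in A_i$, choose $x'\in A_{i+1}$ and a position outside which $x$ and $x'$ agree. Masking that position gives a common neighbor of $x$ and $x'$. Let $C_{2i+1}$ consist of these neighbors, one for each $x$. Then $|C_j|\le d^n\beta^{\lfloor j/2\rfloor}$, so we can take $\theta=\sqrt\beta$.

In each case, (7) holds and $\theta\le1/2$ for large $n$.

It remains to bound the set $\mathcal H$ of Lemma B.6. For large $n$,
$$\theta^{\ell^2/2}=\exp\big(-(1+o(1))(1-\delta)^2K\big)\ge e^{-(1-\delta)K}.$$
Hence every $x\in\mathcal H$ satisfies $\log(u(x)/q(x))<(1-\delta)K$. Under $u$, this function has mean $K$, and changing one token changes it by at most $\kappa$. The bounded differences inequality gives
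$$|\mathcal H|\le d^n\exp\Big(-\frac{2\delta^2K^2}{n\kappa^2}\Big)\le d^n\exp\big(-n^{1-o(1)}\big).$$
This is negligible compared with $d^n\theta^{\ell-1}=d^n\exp(-n^{1/2+o(1)})$. Lemma B.6 and (7) now give
$$\Psi^\star_G(q)\le d^n\exp\Big(-(1-\delta+o(1))\sqrt{2gK}\Big).$$
Since $\delta$ was arbitrary, this matches the lower bound. ∎

### C.6 Proof of Proposition 3.7

Take such a flow with finite energy $E$, and let $A=\{x\in\mathcal D^n:E_x>4\delta/\Delta\}$. Then $|A|\le\Delta E/(4\delta)$. By Lemma B.1,
$$p_1(\mathcal D^n\setminus A)\le\frac\delta\Delta\sum_x\bar p(N(x))\le\delta.$$
Hence $q(A)\ge1-\varepsilon-\delta$, so $|A|\ge M_{\varepsilon+\delta}(q)$. This proves the lower bound.

For the upper bound, condition $q$ on a set of size $M_\varepsilon(q)$ and mass at least $1-\varepsilon$. This changes $q$ by at most $\varepsilon$ in total variation. Generate the conditioned law from left to right. By (4), every $s_k$ is at most $M_\varepsilon(q)$, and Lemma B.2 bounds the energy by $\pi^2n^2M_\varepsilon(q)$. ∎
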